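# $k$-Median Clustering of Moving Points: Differential Privacy Priced by Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals enter, move through, and leave a public $n$-point metric space, and $k$ centers must be published after each of $T$ rounds. We give an algorithm whose privacy loss is proportional to distance: altering the movements of the individuals changes the log-probability of the entire output by at most $\lambda$ per unit of length altered. For $m$ individuals and any fixed $\eta>0$, the algorithm runs in polynomial time, and with probability $1-\beta$ every published solution costs at most
$$(1+2/e+\eta)\,OPT+O\big(k\lambda^{-1}\log^7(nmT/\beta)\big).$$
The ratio comes from a recent non-private LP rounding theorem, used as a black box. When the candidate centers are part of the input, it is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The additive error does not depend on the diameter, and it is optimal in the worst case up to logarithmic factors. Taking $\lambda=\epsilon/\Lambda$ gives pure $\epsilon$-differential privacy for whole trajectories of length at most $\Lambda$, however many steps they contain, where an arrival or a departure counts as one diameter. The method also applies to $k$-means, with ratio $5+\eta$ and one factor of the diameter in the additive error.

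## 1 Introduction

In the $k$-median problem, one places $k$ centers so that the total distance from the demand points to their nearest centers is small. When the demand points are people, the centers can reveal who is present and where. Differential privacy (DP) limits this leakage, at the price of an additive error. Guarantees therefore take the form
$$cost(F,D)\le \gamma\, OPT(D)+\xi .$$
We work in general metric spaces, such as road or social networks. The space is public, with $n$ points and diameter $\Delta$. The demand, formed by at most $m$ individuals, is private.

**Private clustering in general metrics.** Gupta et al. (2010) made local search $\epsilon$-DP with $\gamma=6$ and $\xi=O(\epsilon^{-1}\Delta k^2\log^2n)$. They also proved the lower bound $\xi=\Omega(\epsilon^{-1}\Delta k\log(n/k))$. Fan, Li and Li (2022) start the search from centers found on a hierarchically well-separated tree (HST) with noisy counts, and replace one factor $\log n$ by $\log\log n$. Coverage methods make $\xi$ linear in $k$, with an unspecified constant $\gamma$ (Jones et al., 2021; Ghazi et al., 2024). The second of these papers achieves pure DP with $\xi=O(\epsilon^{-1}\Delta k\log(nm/\beta))$. All of these results concern a single, fixed demand.

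**Privacy priced by distance.** Our starting point is a side effect of the noise schedule of Fan, Li and Li. At height $h$ of the tree they add Laplace noise of scale $\Delta/(2^h\epsilon)$. Displacing a demand point therefore costs only $O(\epsilon/\Delta)$ privacy per unit of tree distance. This is a form of metric privacy (Chatzikokolakis et al., 2013; Andrés et al., 2013), and it is what one needs when the points move. A commuter who takes a thousand short steps should be charged for the length of the route, and not for a thousand updates.

The existing tools obtain this property only with large losses. Tree counts are easy to maintain over time, but the embedding costs a factor $O(\log n)$ in the ratio. Private local search also charges by distance, but its error is quadratic in $k$, and each rerun spends new privacy budget. Coverage methods count points in balls, so their analysis charges a short displacement as much as a long one.

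**Clustering under continual observation.** For Euclidean data, private clustering has been studied under insertions (Epasto et al., 2023; Cohen et al., 2026) and under insertions and deletions (Dupré la Tour et al., 2023, 2024; arXiv:2612.43976). These algorithms protect single updates, so their guarantee for a trajectory degrades with its number of steps. For general metrics, we know of no published algorithm that handles deletions with a constant ratio and additive error polylogarithmic in $n$ and $T$.

**The main contributions** are as follows.

- We maintain a $(1+2/e+\eta)$-approximate $k$-median solution for moving points in any finite metric, in polynomial time for fixed $\eta$. The privacy loss is $\lambda$ per unit length and the additive error is $\tilde O(k/\lambda)$ (Theorem 4.3). To our knowledge, a polynomial-time constant ratio with this error was not known under metric privacy even for one round.

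- We deduce pure $\epsilon$-DP for whole trajectories of length at most $\Lambda$, with additive error $\tilde O(k\Lambda/\epsilon)$ (Corollary 4.4). We show that both error bounds are optimal in the worst case up to logarithmic factors (Theorem 5.1).

- We show that $k$-median can be solved with ratio $1+2/e+\eta$ from sums of nonnegative Lipschitz functions over the demand, even if each sum has a small constant relative error (Theorem 3.5). The proof rests on two facts about the standard LP. It always has a Lipschitz optimal dual solution, and near-optimality can be certified by pairwise comparisons that tolerate relative error.

The constant $1+2/e$ relies on a preprint of OpenAI (2026). Our reduction accepts any rounding algorithm of the kind defined in Section 2.3. The results are theoretical: the exponent of the running time depends on $\eta$, and for one round of ordinary DP our logarithmic factors are worse than those of Ghazi et al. (2024).

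## 2 Background and Setup

### 2.1 Metric $k$-Median with Moving Points

Let $(U,\rho)$ be a public metric space with $n\ge2$ points, rational distances and diameter $\Delta$. Let $C\subseteq U$ be a public set of at least $k$ candidate centers; Fan, Li and Li take $C=U$. For weights $w\in\mathbb R_{\ge0}^U$, define
$$cost(F,w)=\sum_{x\in U}w(x)\rho(x,F),\qquad OPT(w)=\min_{F\subseteq C,\ |F|=k}cost(F,w).$$
We write $\langle q,w\rangle=\sum_xq(x)w(x)$ and $z_+=\max\{z,0\}$.

Add a point $\bot$, meaning "absent", at distance $\Delta$ from every point of $U$, and let $U_\bot=U\cup\{\bot\}$. A *trajectory* is a map $p:\{0,\dots,T\}\to U_\bot$ with $p(0)=\bot$. Its *length* is $\sum_t\rho(p(t-1),p(t))$. A *history* $P=(p_1,\dots,p_m)$ gives each individual a trajectory. The demand in round $t$ is $D_t(x)=|\{v:p_v(t)=x\}|$.

The history is fixed in advance and revealed online. In round $t$ the algorithm sees $p_1(t),\dots,p_m(t)$ and publishes $k$ centers $F_t\subseteq C$. The numbers $m$ and $T$ are public. Since an individual may stay at $\bot$, the number $m$ is only an upper bound on the population. Running times assume exact sampling of, and arithmetic with, the noise variables. Throughout, $0<\beta\le1/2$.

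### 2.2 Movement Privacy

For a vector in $\mathbb R^{U_\bot}$ with coordinate sum zero, let $\|\cdot\|$ denote the earth mover's norm. This is the least cost of transporting the positive part to the negative part. A move from $x$ to $y$ is the vector $e_y-e_x$, which has norm $\rho(x,y)$. Two moves differ by
$$\|(e_y-e_x)-(e_{y'}-e_{x'})\|=\min\{\rho(x,y)+\rho(x',y'),\ \rho(x,x')+\rho(y,y')\}.\tag{1}$$
Let $\sigma_v(t)=e_{p_v(t)}-e_{p_v(t-1)}$. The distance between two histories is
$$d(P,P')=\sum_{v,t}\|\sigma_v(t)-\sigma'_v(t)\|.$$

**Definition 2.1.** An algorithm $\mathcal M$ is *$\lambda$-movement private* if, for all histories $P,P'$ and all sets $\mathcal O$ of output sequences,
$$\Pr[\mathcal M(P)\in\mathcal O]\le e^{\lambda d(P,P')}\Pr[\mathcal M(P')\in\mathcal O].$$

**Example 2.2.** A city repositions $k$ service vehicles every minute according to the locations of its residents. Definition 2.1 gives three guarantees at once.

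- Whether a resident with a trajectory of length $\Lambda$ takes part at all is protected with parameter $\lambda\Lambda$.
- The choice between two routes with the same endpoints and end times is protected with parameter $\lambda$ times their total length.
- For $T=1$, presence is protected with parameter $\lambda\Delta$, and location $x$ is protected against location $x'$ with parameter $\lambda\rho(x,x')$.

In particular, $T=1$ and $\lambda=\epsilon/\Delta$ give the usual $\epsilon$-DP (Dwork et al., 2006).

### 2.3 The LP Relaxation

A *fractional solution* is a vector $y\in\mathbb R_{\ge0}^C$ with sum $k$. Put
$$y(x,r)=\sum_{i:\rho(x,i)\le r}y_i,\qquad R_u(x)=\min\{r\ge0:y(x,r)\ge u\}\quad(0<u\le1).$$
Each $R_u$ is 1-Lipschitz, because $y(x',r+\rho(x,x'))\ge y(x,r)$. Hence so is the fractional distance
$$\rho_y(x)=\int_0^1R_u(x)\,du=\int_0^\Delta(1-y(x,r))_+\,dr .$$
The standard LP has value $LP(w)=\min_y\langle\rho_y,w\rangle$.

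**Definition 2.3.** A constant $\alpha\ge1$ is a *rounding factor* if the following holds for every fixed $\eta>0$. There are an integer $c\ge1$ and a polynomial-time algorithm that, on every unweighted instance, finds at most $k+c$ centers of cost at most $(\alpha+\eta)LP$.

**Fact 2.4** (OpenAI, 2026; see Section 2.2 there for the bound relative to the LP). *The constant $1+2/e$ is a rounding factor, by a deterministic algorithm.*

We also allow randomized rounding with constant success probability. We only round public instances and can check the result, so repetition makes failure negligible, and we ignore it below. In this sense $2$ (Byrka et al., 2026) and $3.25$ (Charikar and Li, 2012) are rounding factors as well.

## 3 $k$-Median via Lipschitz Queries

This section does not involve privacy. The demand $D\in\mathbb Z_{\ge0}^U$ has at most $m$ points and is accessed only through an oracle. We abbreviate $OPT=OPT(D)$. Proofs omitted from the main text are in Appendix A.

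**Definition 3.1.** An *$(\eta,A)$-oracle* for $D$, where $A>0$, takes 1-Lipschitz queries $q:U\to[0,\Delta]$. It returns answers $\hat q\ge0$ with
$$|\hat q-\langle q,D\rangle|\le\eta\langle q,D\rangle+A .$$

Fix a rounding factor $\alpha$ and a constant $0<\eta\le1/300$. Let $c$ be as in Definition 2.3.

### 3.1 Lipschitz Prices

The dual of the LP assigns a price $a(x)$ to each point. Given prices, the offer of $x$ to a center $i$ is
$$\phi_i(x)=(a(x)-\rho(x,i))_+ .$$
An arbitrary optimal dual solution may give nearby points very different prices, which would make the offers useless as queries. The next lemma avoids this.

**Lemma 3.2 (Lipschitz prices).** *Given rational $w\ge0$, one can compute in polynomial time an optimal fractional solution $y$ for $w$ and a 1-Lipschitz function $a:U\to[0,\Delta]$ such that:*

1. *if $y_i>0$, then $\langle\phi_i,w\rangle\ge\langle\phi_j,w\rangle$ for all $j\in C$;*
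2. *for every $x\in U$, we have $\rho_y(x)=a(x)-\sum_iy_i\phi_i(x)$, and $y(x,r)\le1$ for all $r<a(x)$.*

Querying the offers themselves would not suffice. Their totals can far exceed $OPT/k$, and the relative errors would then dominate. We query their differences instead:
$$q_{ij}=(\phi_i-\phi_j)_+=\big(\min\{a,\rho(\cdot,j)\}-\min\{a,\rho(\cdot,i)\}\big)_+ .$$
These functions are 2-Lipschitz.

### 3.2 Initialization Algorithm

Algorithm 1 keeps a guess $w$ for the demand and solves the LP for that guess. It then asks whether the proof of optimality also holds for $D$. If not, a violated query improves the guess. The loop is an iterative database construction in the sense of Gupta, Roth and Ullman (2012).

> **Algorithm 1: Initialization with $k+c$ centers**
>
> Set $w=0$, $Y=U$ and $G=\lceil2nm/\eta\rceil$. Repeat at most $n+2Gm^2/\eta+1$ times:
>
> 1. Compute $y$ and $a$ by Lemma 3.2. By rounding, find $S\subseteq C$ with $|S|\le k+c$ and $cost(S,w)\le(\alpha+\eta)LP(w)+A$.
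> 2. Ask the queries $\rho_y$, $\rho(\cdot,S)$, and $q_{ij}/2$ for all $i,j\in C$. For each query $q$, let $M=2\hat q+2A+\langle q,w\rangle$. Call $q$ *violated* if $|\langle q,w\rangle-\hat q|>2\eta M+A$.
> 3. If no query is violated, return $S$. Otherwise fix a violated query $q$.
> 4. If some $x\in Y$ has $q(x)>M$, delete $x$ from $Y$ and set $w(x)=0$. Otherwise let $g=\operatorname{sign}(\langle q,w\rangle-\hat q)\,q\mathbf 1_Y/M$, round its entries toward zero to multiples of $1/G$, and set $w\leftarrow(w-g/G)_+$.
>
> If the loop ends without returning, return any $k$ centers.

The entries of $G^2w$ are polynomially bounded integers, so step 1 can represent $w$ by copies of points. If the rounding algorithm requires distinct points, we attach each copy by a very short edge, and the term $A$ absorbs the change. If $w=0$, any $k$ centers will do.

### 3.3 Removing the Extra Centers

Algorithm 2 adapts the reduction of Li and Svensson (2016). We use tapered weights in place of balls, so that all queries are Lipschitz.

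> **Algorithm 2: From $k+c$ centers to $k$**
>
> If $|S|\le k$, return $S$. Otherwise let $b=\lceil c/\eta^2\rceil$ and form a list of solutions.
>
> 1. List every $k$-subset of $S$.
> 2. Consider every $S'\subseteq S$ with $|S'|>k$, every $W\subseteq S'$ with $|S'\setminus W|<b$ and $|W|\le k$, and every $V\subseteq C$ with $|V|=k-|W|$. For $i\in W$, define
> $$L_i=\rho(i,S'\setminus\{i\}),\qquad\theta_i(x)=\min\{1,(2-6\rho(x,i)/L_i)_+\}.$$
> Among the points $f\in C$ with $\rho(i,f)\le\eta L_i$, let $f_i$ minimize the answer to the query $\frac14\theta_i(\cdot)\rho(\cdot,V\cup\{f\})$. List $V\cup\{f_i:i\in W\}$.
>
> Return the listed set $F$ with the smallest answer to the query $\rho(\cdot,F)$. Pad the output to size $k$ if necessary.

### 3.4 Approximation Error

**Lemma 3.3 (Initialization).** *Algorithm 1 returns at most $k+c$ centers with $cost(S,D)\le(\alpha+O(\eta))OPT+O(kA)$.*

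**Lemma 3.4 (Removal).** *Algorithm 2 asks $n^{O(c/\eta^2)}$ valid queries and returns $k$ centers with*
$$cost(F,D)\le(1+O(\eta))\max\{cost(S,D),OPT\}+O(kA).$$

Together, the two lemmas give the following.

**Theorem 3.5.** *Let $\alpha$ be a rounding factor and fix $0<\eta\le1/300$. In polynomial time, and with $\mathrm{poly}(n,m)$ adaptive queries to an $(\eta,A)$-oracle, one can find $k$ centers of cost at most $(\alpha+O(\eta))OPT+O(kA)$.*

The bounds on time and on the number of queries hold even if the answers are inaccurate.

## 4 Lipschitz Queries with Movement Privacy

We now build a private oracle that serves all $T$ rounds and at most $Q$ queries in total. A *transcript* lists the queries, their rounds, and everything a mechanism releases. Its *likelihood* is the probability that the mechanism makes these releases when given these queries.

### 4.1 Counting Stationary Records

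We begin with points that do not move. A *record* of type $(x,s,u)$, where $x\in U$ and $1\le s<u\le T+1$, sits at $x$ and is *alive* in rounds $s\le t<u$. Let $X$ be the vector counting the records of each type. We want to estimate the sum of a function $q:U\to[0,1]$ over the live records.

Algorithm 3 combines private multiplicative weights (Hardt and Rothblum, 2010) with individual privacy charging (Kaplan et al., 2021; Cohen and Lyu, 2023). Ghazi et al. (2025) used this combination to obtain relative error with polylogarithmic additive error, for static data, a fixed family of queries and approximate DP. We need changing data, adaptive queries and pure DP, so we give a full construction. Relative error under continual observation has also been studied for specific statistics (Aamand et al., 2026; Li et al., 2026).

Two devices are used. First, a record that has been charged heavily moves to a new level, and at most half of the records in a level ever do so. Second, every type receives a random offset that is almost always zero. The offsets make the privacy guarantee pure.

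Given $\epsilon\in(0,1]$, $\eta\in(0,1/2]$ and a bound $N\ge1$ on the number of records, set
$$J=\lfloor\log_2N\rfloor+1,\qquad L=1+\ln(nN),\qquad K=10L/\eta^2,\qquad\delta=\frac{\beta}{4nT^2},$$
$$\kappa=\frac{\epsilon}{26},\qquad R=J(K+1)+\ln\frac1\delta,\qquad\tau=\frac R\kappa\ln\frac{8J(Q+2NL+1)}\beta .$$

> **Algorithm 3: Private counting**
>
> For $j=1,\dots,J$, set $h_j(x)=1/n$ for all $x\in U$. In round $s$, every pair $(x,s)$ enters level 1 with charge 0.
>
> Draw secret vectors $Z^+,Z^-$ indexed by types. Their entries are independent. Each is 0 with probability $1-\delta$, and is otherwise Laplace with scale $1/\kappa$.
>
> On a query $q$ in round $t$, do the following for $j=1,\dots,J$.
>
> 1. Let $v(x,s,u)=q(x)$ if $s\le t<u$ and $(x,s)$ is in level $j$, and let $v(x,s,u)=0$ otherwise. Let $b=\langle q,h_j\rangle$.
> 2. Draw fresh logistic variables $\zeta,\zeta'$ of scale $R/\kappa$. The *upper test* fires if $\langle v,X+Z^+\rangle+\zeta>(1+\eta)b+2\tau$. If it does not, run the *lower test*, which fires if $\langle v,X+Z^-\rangle+\zeta'<(1-\eta)b-2\tau$. Release the outcomes.
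> 3. If a test fires:
>    - Multiply each $h_j(x)$ by $1+\eta q(x)/2$ (upper test) or $1-\eta q(x)/2$ (lower test), and clip the result to $[1/n,N]$.
>    - Add $q(x)$ to the charge of every pair $(x,s)$ in level $j$. Pairs with charge at least $K$ move to level $j+1$ with charge 0.
>    - Restart from $j=1$.
>
> When a full pass has no firing, answer $\sum_j\langle q,h_j\rangle$. After more than $2NL$ firings in total, stop testing and answer 0 from then on.

Level $J+1$ is never tested. The algorithm is online, since $\langle v,X\rangle$ depends only on the live records and their starting rounds.

**Lemma 4.1 (Counting).** *Adding or removing one record changes the likelihood of every transcript of Algorithm 3 by a factor of at most $e^\epsilon$. If there are at most $N$ records, then with probability $1-\beta$ every query, with true sum $\Sigma$, is answered with error at most*
$$2\eta\Sigma+O\big(\eta^{-2}\epsilon^{-1}\log^4(nNTQ/\beta)\big).$$

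### 4.2 Proxies at Every Scale

As in the HST method, scale $r$ receives a privacy budget proportional to $r$, up to a cap. We replace the ancestor of a point at scale $r$ by a random *proxy* within distance $\eta r$ of it. A proxy is refreshed only occasionally, so most short moves do not affect it.

For $\eta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$, put
$$\ell=C_0\ln\frac{nmTQ}{\eta\beta},\qquad B=\lfloor\log_2T\rfloor+1,\qquad r_j=\frac{2^j}{\lambda m}.$$
Let $I$ be the least integer with $\eta r_I\ge8B^2\ell/\lambda$. Then $1\le I=O(\ell)$ and $r_I=O(\ell^3/(\eta\lambda))$. For $0\le j<I$, put
$$b_j=\frac{\eta r_j}{2\ell},\qquad\epsilon_j=\min\Big\{\frac13,\frac{\lambda b_j}{36I}\Big\}.$$
Extend each query by $q(\bot)=0$, which keeps it 1-Lipschitz. Cut it into layers
$$q_j=\min\{(q-r_j)_+,r_j\}\quad(0\le j<I),\qquad q_I=(q-r_I)_+ .$$

> **Algorithm 4: Movement-private oracle**
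>
> *Scales $j<I$.* Every individual has a secret proxy, initially at $\bot$. When the individual moves from $x$ to $y$, refresh the proxy with probability $\min\{1,\rho(x,y)/b_j\}$. A refresh draws the new proxy $z\in U_\bot$ with probability proportional to $e^{-\rho(y,z)/b_j}$. If $z\ne\bot$, it starts a record at $z$ that lasts until the next refresh. Feed these records to a copy of Algorithm 3 with privacy parameter $\epsilon_j$, bound $N=mT$ and failure probability $\beta/(2I)$.
>
> *Scale $I$.* For every individual $v$ and dyadic interval $(s,u]\subseteq(0,T]$, release in round $u$ a pair $(x,y)\in U_\bot^2$ with probability proportional to
> $$\exp\Big(-\frac{\lambda}{4B}\big\|(e_{p_v(u)}-e_{p_v(s)})-(e_y-e_x)\big\|\Big).$$
> In round $t$, add the released vectors $e_y-e_x$ over the dyadic decomposition of $(0,t]$. The public proxy of $v$ is a point $z\in U_\bot$ for which $e_z-e_\bot$ is nearest to this sum.
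>
> *Answering $q$.* For each $j<I$, ask copy $j$ the query $q_j/r_j$ and multiply its answer by $r_j$. Add these values to the sum of $q_I$ over the public proxies.

Scale $I$ is the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), with the exponential mechanism (McSherry and Talwar, 2007) at each node. It handles all larger distances at once, which removes the diameter from the error.

**Theorem 4.2.** *Algorithm 4 is $\lambda$-movement private under adaptive queries. With probability $1-\beta$, in every round $t$ it acts as a $(10\eta,A)$-oracle for $D_t$, where $A=O(\ell^7/(\eta^3\lambda))$.*

### 4.3 Private Clustering of Moving Points

**Theorem 4.3 (Main theorem).** *Let $\alpha$ be a rounding factor, for example $1+2/e$, and fix $\eta>0$. For every $\lambda>0$, there is a $\lambda$-movement private online algorithm such that, with probability $1-\beta$, for all $t\le T$,*
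$$cost(F_t,D_t)\le(\alpha+\eta)\,OPT(D_t)+O\big(k\lambda^{-1}\log^7(nmT/\beta)\big).$$
*Its running time is polynomial in $n$, $m$, $T$, $\log(1/\beta)$ and the encoding length of the input. The hidden constant and the polynomial depend only on $\eta$ and the rounding algorithm.*

*Proof.* In each round, run the algorithm of Theorem 3.5 against Algorithm 4, with accuracy parameters that are sufficiently small multiples of $\min\{\eta,1\}$. The total number of queries is $Q=T\cdot\mathrm{poly}(n,m)$, so $\ell=O(\log(nmT/\beta))$. The error bound follows from Theorems 3.5 and 4.2. The centers depend on the history only through the transcript, so they are private. ∎

**Corollary 4.4.** *For every fixed $\eta>0$, the following hold in polynomial time, with ratio $1+2/e+\eta$ in all rounds and probability $1-\beta$.*

1. *Additive error $O(\epsilon^{-1}k\Lambda\log^7(nmT/\beta))$ is achievable with $\epsilon$-DP for adding or removing any individual whose trajectory has length at most $\Lambda$.*
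2. *Suppose that $\epsilon\le1$ and that each individual arrives at most once and stays in place until leaving. Then additive error $O(\epsilon^{-1}k\Delta\log^4(nmT/\beta))$ is achievable with $\epsilon$-DP for adding or removing an individual.*

*Proof.* For (1), take $\lambda=\epsilon/\Lambda$. For (2), each individual is a single record. Apply Theorem 3.5 directly to Algorithm 3, dividing the queries by $\Delta$. ∎

## 5 Lower Bounds

The next theorem extends the packing argument of Gupta et al. (2010) to trajectories.

**Theorem 5.1.** *Let $U=C$ be the uniform metric on $n\ge256k$ points with all distances $\Delta$. Let $\Lambda=T\Delta$, $0<\epsilon\le1/2$ and $m\ge kT\ln(n/k)/\epsilon$. Suppose an algorithm is $\epsilon$-DP for trajectories of length at most $\Lambda$. Suppose also that on every history, with probability at least $1/2$, it achieves a finite ratio and additive error $\xi$ in all rounds. Then*
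$$\xi\ge\frac{k\Lambda\ln(n/k)}{32\epsilon}.$$

Taking $\Delta=1/(2\lambda T)$ and $\epsilon=1/2$ shows that $\lambda$-movement privacy forces $\xi\ge k\ln(n/k)/(32\lambda)$ in the worst case.

The ratio is optimal too, when $C$ is part of the input. Beating $1+2/e$ by a constant is NP-hard on instances with distances in $\{1,2,3\}$ and $OPT\ge1$ (Feige, 1998; Jain et al., 2002; see Section 1 of OpenAI, 2026). Placing polynomially many individuals at each client makes an additive error of $\mathrm{poly}(n,\log m)$ negligible. So a smaller constant ratio with such an error, in polynomial time, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusion

Noisy counts on an HST charge privacy by distance and can be maintained over time, but they lose a logarithmic factor in the ratio. We have shown that both properties can be kept in every finite metric, together with the optimal polynomial-time ratio and a nearly optimal additive error. It remains open to reduce the logarithmic factors, and to obtain a running time per round that is nearly linear in the size of a graph.

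## References

- A. Aamand, J. Y. Chen, S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.
- M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS, 2013.
- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
- J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- M. Charikar, S. Li. A dependent LP-rounding approach for the $k$-median problem. ICALP, 2012.
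- K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.
- E. Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896, 2026.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- *Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error.* arXiv:2612.43976.
- M. Dupré la Tour, M. Henzinger, D. Saulpic. Differential privacy for clustering under continual observation. arXiv:2307.03430, 2023.
- M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML, 2024.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
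- A. Epasto, T. Mukherjee, P. Zhong. Differentially private clustering in data streams. arXiv:2307.07449, 2023.
- C. Fan, P. Li, X. Li. $k$-Median clustering via metric embedding: towards better initialization with differential privacy. arXiv:2206.12895, 2022.
- U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
- A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC, 2012.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
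- K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC, 2002.
- M. Jones, H. L. Nguyen, T. Nguyen. Differentially private clustering via maximum coverage. AAAI, 2021.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.
- S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. SIAM J. Comput., 2016.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

For any fractional solution $y$ and any $a:U\to[0,\Delta]$,
$$a(x)-\sum_iy_i\phi_i(x)=\int_0^{a(x)}(1-y(x,r))\,dr\le\rho_y(x).\tag{2}$$
Equality holds exactly when $R_1(x)\le a(x)\le R^+(x)$, where $R^+(x)=\min(\{\Delta\}\cup\{r:y(x,r)>1\})$. The function $R^+$ is 1-Lipschitz for the same reason as $R_u$.

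Define $\mathrm{dual}(a)=\langle a,w\rangle-k\max_i\langle\phi_i,w\rangle$. By (2),
$$\mathrm{dual}(a)\le\langle a,w\rangle-\sum_iy_i\langle\phi_i,w\rangle\le\langle\rho_y,w\rangle.\tag{3}$$

We claim that some 1-Lipschitz $a$ has $\mathrm{dual}(a)=LP(w)$. Let $0<\zeta<1$, and let $u$ be uniform on $[1-\zeta,1]$. The function $\psi(z)=\mathbb E(u-z)_+$ has the continuous derivative $-\Pr[u>z]$. Let $y$ minimize
$$\sum_xw(x)\int_0^\Delta\psi(y(x,r))\,dr$$
over fractional solutions. We have $u>y(x,r)$ exactly when $r<R_u(x)$. So the partial derivative of this objective in $y_i$ is $-g_i$, where
$$g_i=\sum_xw(x)\,\mathbb E\,(R_u(x)-\rho(x,i))_+ .$$
By first-order optimality, $g_i$ is maximal whenever $y_i>0$. Hence $k\max_ig_i=\sum_iy_ig_i$.

Take $a=\mathbb E R_u$, which is 1-Lipschitz. Jensen's inequality gives $\langle\phi_i,w\rangle\le g_i$. Using the identity in (2) for each $R_u$,
$$\mathrm{dual}(a)\ge\langle a,w\rangle-\sum_iy_ig_i=\sum_xw(x)\,\mathbb E\int_0^{R_u(x)}(1-y(x,r))\,dr\ge LP(w)-\zeta\Delta\|w\|_1 .$$
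The last step holds because $1-y(x,r)$ is positive for $r<R_u(x)$ and at most $\zeta$ for $r\ge R_u(x)$. The 1-Lipschitz functions $U\to[0,\Delta]$ form a compact set, so letting $\zeta\to0$ proves the claim.

Maximizing $\mathrm{dual}(a)$ over these functions is a linear program of polynomial size. Take a maximizer $a$ and an optimal fractional solution $y$. Both inequalities in (3) are then equalities. The first gives (1) of the lemma. The second gives $R_1(x)\le a(x)\le R^+(x)$ whenever $w(x)>0$.

Finally, replace $a$ by $\max\{R_1,\min\{a,R^+\}\}$. This function is 1-Lipschitz and agrees with $a$ on the support of $w$. It satisfies the second assertion of the lemma at every point. ∎

### A.2 Proof of Lemma 3.3

**The loop returns.** Every query has $\langle q,D\rangle\le2(\hat q+A)\le M$, and hence
$$|\hat q-\langle q,D\rangle|\le\eta M+A.\tag{4}$$
We show by induction that $w$ and $D$ are supported on $Y$ and that $\|w-D\|_2\le m$. Both statements hold initially.

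If $q(x)>M$, then $D(x)=0$ because $D$ is integral. So a deletion preserves the supports and does not increase $\|w-D\|_2$. There are at most $n$ deletions.

In the other case of step 4, the entries of $g$ lie in $[-1,1]$. By (4) and the violation, $\langle g,w-D\rangle>\eta$ before rounding. Rounding loses at most $\|w-D\|_1/G\le nm/G\le\eta/2$. Taking the positive part cannot increase the distance to $D$. Therefore $\|w-D\|_2^2$ drops by at least
$$\eta/G-n/G^2\ge\eta/(2G).$$
This can happen at most $2Gm^2/\eta$ times, so the algorithm returns in step 3.

**Agreement on the final queries.** Let $q$ be a query of the last iteration, and let $E=|\langle q,w-D\rangle|$. By (4), $E\le3\eta M+2A$. Also $M\le4\langle q,D\rangle+4A+E$. It follows that $E\le16\eta\langle q,D\rangle+4A$. With $\gamma=16\eta\le1/18$, each function $q$ among $\rho_y$, $\rho(\cdot,S)$ and the $q_{ij}$ thus satisfies
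$$|\langle q,w-D\rangle|\le\gamma\langle q,D\rangle+8A.\tag{5}$$

**A transport plan.** Let $O$ be an optimal set of $k$ centers for $D$. We build a fractional analogue of the test swaps of Arya et al. (2004). Give each $i\in C$ supply $y_i$ and each $j\in O$ capacity 1. Process the pairs $(i,j)$ in nondecreasing order of distance, each time shipping as large an amount $\pi_{ij}$ as possible. Total supply equals total capacity, so both are exhausted. We claim that for every $x$,
$$\sum_{i,j}\pi_{ij}q_{ij}(x)\le3\rho(x,O)+3\rho_y(x).\tag{6}$$

The left side equals $\int_0^{a(x)}\mathrm{out}(r)\,dr$, where $\mathrm{out}(r)$ is the sum of $\pi_{ij}$ over pairs with $\rho(x,i)\le r<\rho(x,j)$. For $r<a(x)$, Lemma 3.2 gives $\mathrm{out}(r)\le y(x,r)\le1$.

Now let $3\rho(x,O)\le r<a(x)$, and let $o\in O$ be nearest to $x$. Suppose that $\pi_{ij}>0$ for a pair with $\rho(x,i)\le r/3$ and $\rho(x,j)>r$. Then $\rho(i,o)\le2r/3<\rho(i,j)$, so $(i,o)$ was processed first. Since $i$ still had supply afterwards, $o$ was full by then. Its unit of mass came from points within $2r/3$ of $o$, and so within $r$ of $x$. Adding $\pi_{ij}$ gives $y(x,r)>1$, a contradiction.

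Hence, for these $r$,
$$\mathrm{out}(r)\le y(x,r)-y(x,r/3)\le1-y(x,r/3).$$
Integrating the two bounds on $\mathrm{out}(r)$ proves (6).

**The fractional solution is good for $D$.** If $\pi_{ij}>0$, then $y_i>0$. Since $q_{ji}-q_{ij}=\phi_j-\phi_i$, Lemma 3.2 gives $\langle q_{ji},w\rangle\le\langle q_{ij},w\rangle$. By (5),
$$(1-\gamma)\langle q_{ji},D\rangle\le(1+\gamma)\langle q_{ij},D\rangle+16A,$$
and therefore
$$\langle\phi_j-\phi_i,D\rangle\le3\gamma\langle q_{ij},D\rangle+24A.\tag{7}$$
For every $x$ we have $\rho(x,O)\ge a(x)-\sum_{j\in O}\phi_j(x)$. With Lemma 3.2, this gives
$$\rho_y(x)-\rho(x,O)\le\sum_{i,j}\pi_{ij}\big(\phi_j(x)-\phi_i(x)\big).$$
Sum over $D$, and apply (7) and then (6):
$$\langle\rho_y,D\rangle-OPT\le9\gamma\big(\langle\rho_y,D\rangle+OPT\big)+24kA .$$
Since $9\gamma\le1/2$, we obtain $\langle\rho_y,D\rangle\le(1+36\gamma)OPT+48kA$.

Finally, $cost(S,w)\le(\alpha+\eta)\langle\rho_y,w\rangle+A$. Applying (5) to both $\rho(\cdot,S)$ and $\rho_y$ completes the proof. ∎

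### A.3 Proof of Lemma 3.4

Since $|V|<|S'\setminus W|<b$, there are $n^{O(b+c)}$ queries.

The function $\theta_i$ is $(6/L_i)$-Lipschitz. It equals 1 within distance $L_i/6$ of $i$, and vanishes at distance $L_i/3$ or more. On its support, $\rho(x,f)\le L_i/2$. So
$$\theta_i\cdot\rho(\cdot,V\cup\{f\})=\theta_i\cdot\min\{\rho(\cdot,V\cup\{f\}),L_i/2\}$$
is 4-Lipschitz, and the queries are valid.

For any two queries,
$$\hat q\le\hat q'\quad\Longrightarrow\quad\langle q,D\rangle\le(1+3\eta)\langle q',D\rangle+3A.\tag{8}$$
It therefore suffices to show that the list contains a good solution.

Let $O$ be optimal. For $S'\subseteq S$ with $|S'|>k$, call $i\in S'$ *pinned* if $\rho(i,O)\le\eta L_i$. Assign every point to one nearest center of $S'$. Deleting an unpinned center $i$ increases the distance of a point $x$ assigned to it by at most
$$L_i\le\rho(i,O)/\eta\le\big(\rho(x,S')+\rho(x,O)\big)/\eta .$$
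So if at least $b$ centers are unpinned, one of them can be deleted while multiplying $cost(S',D)+OPT$ by at most $1+1/(\eta b)\le1+\eta/c$. Starting from $S$, make such deletions for as long as possible.

- **Case 1: we reach $k$ centers.** There were at most $c$ deletions, and $(1+\eta/c)^c\le1+2\eta$. The resulting set is listed and costs at most $(1+2\eta)cost(S,D)+2\eta\,OPT$.

- **Case 2: we reach $S'$ with $|S'|>k$ and fewer than $b$ unpinned centers.** Let $W$ be the set of pinned centers, and let $o_i\in O$ be nearest to $i\in W$. For distinct $i,j\in W$ we have $L_i,L_j\le\rho(i,j)$. So the points $o_i$ are distinct, and the functions $\theta_i$ have disjoint supports. Let $V=O\setminus\{o_i:i\in W\}$, and let $F$ be the set listed for $(S',W,V)$.

It remains to bound the cost of $F$ in Case 2. If $\theta_i(x)>0$ and $j\in W\setminus\{i\}$, then
$$\rho(x,o_j)\ge(2/3-\eta)\rho(i,j)\ge(1/3+\eta)L_i\ge\rho(x,o_i).$$
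Hence $\rho(x,V\cup\{o_i\})=\rho(x,O)$ on the support of $\theta_i$. The point $o_i$ is one of the choices for $f_i$, so (8) gives
$$\langle\theta_i\rho(\cdot,F),D\rangle\le(1+3\eta)\langle\theta_i\rho(\cdot,O),D\rangle+12A .$$

Let $\bar\theta=1-\sum_{i\in W}\theta_i\ge0$. If $\bar\theta(x)>0$, then $\rho(x,i)>L_i/6$ for every $i\in W$. Thus $\rho(x,o_i)\ge L_i/12$, and
$$\rho(o_i,f_i)\le2\eta L_i\le24\eta\,\rho(x,o_i).$$
So $\rho(x,F)\le(1+24\eta)\rho(x,O)$ for such $x$. Adding the contributions of $\bar\theta$ and of all $\theta_i$ gives $cost(F,D)\le(1+24\eta)OPT+12kA$. ∎

### A.4 Proof of Lemma 4.1

The charges limit the influence of a record on the tests that fire, but the record may take part in very many tests that do not. The next lemma shows that the rare offsets handle those tests. Let $\mathrm{sig}(u)=1/(1+e^{-u})$.

**Lemma A.1.** *Let $R\ge\max\{3,\ln(1/\delta)\}$ and $\omega=\kappa/R$. Consider a finite product*
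$$g(z)=\prod_{i\in\mathcal I}\mathrm{sig}(u_i+\omega v_iz)\prod_{i\notin\mathcal I}\big(1-\mathrm{sig}(u_i+\omega v_iz)\big),$$
*where $u_i\in\mathbb R$, $v_i\in[0,1]$ and $\sum_{i\in\mathcal I}v_i\le R$. Let $Z$ be 0 with probability $1-\delta$, and otherwise Laplace with scale $1/\kappa$. Then $\bar g(z)=\mathbb E\,g(z+Z)$ satisfies $|\bar g'|\le13\kappa\bar g$.*

*Proof.* The first product has logarithmic derivative in $[0,\kappa]$. The second has logarithmic derivative $-H$, where
$$H(z)=\omega\sum_{i\notin\mathcal I}v_i\,\mathrm{sig}(u_i+\omega v_iz)\ge0 .$$
Since $0\le\mathrm{sig}'\le\mathrm{sig}$, we have $0\le H'\le\omega H$. The convolution of $g$ with the density $\frac\kappa2e^{-\kappa|s|}$ has logarithmic derivative in $[-\kappa,\kappa]$. Therefore
$$|\bar g'|\le\kappa\bar g+(1-\delta)Hg .$$
If $H(z)\le12\kappa$, we are done, because $(1-\delta)g\le\bar g$.

Otherwise let $Y=H(z)/\omega>12R$. On $[z-1/\omega,z]$ we have $H\ge H(z)/e$. As $1/e-1/6>1/5$, every $s\in[0,1/\omega]$ satisfies
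$$g(z-s)e^{-\kappa s}\ge g(z)e^{s(H(z)/e-2\kappa)}\ge g(z)e^{sH(z)/5}.$$
Integrate over $s\in[1/(2\omega),1/\omega]$. Using $\delta\ge e^{-R}\ge e^{-Y/12}$ and $e^x\ge ex$, we get
$$\bar g(z)\ge\frac{\delta R}4e^{Y/10}g(z)\ge\frac R4e^{Y/60}g(z)\ge\frac{eRY}{240}\,g(z)\ge\frac{Y}{12R}\,g(z).$$
The last step uses $R\ge3$. Since $H(z)=\kappa Y/R$, this says $H(z)g(z)\le12\kappa\bar g(z)$. ∎

**Privacy.** Fix a transcript. It determines all hypotheses, levels and charges, and hence the vector $v$ and the threshold of every test. For any type, the sum of its $v$-values over the tests that fire is at most $K+1$ per level, and so at most $R$ in total.

Given $Z^+$ and $Z^-$, the likelihood is a product of logistic probabilities. Since $Z^+$ and $Z^-$ are independent, its expectation splits into a factor for the upper tests and a factor for the lower tests.

Fix a type $\theta$, and condition on the offsets of all other types. The first factor is then $\bar g(X_\theta)$ for a function as in Lemma A.1. By the symmetry of the noise, the second is $\bar g(-X_\theta)$ for another such function. Changing $X_\theta$ by one thus changes the likelihood by a factor of at most $e^{26\kappa}=e^\epsilon$. Averaging over the other offsets preserves this bound.

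**Accuracy.** There are at most $nT^2$ types and at most $2J(Q+2NL+1)$ tests. With probability at least $1-\beta$, all offsets vanish and the logistic variable of every test has absolute value at most $\tau$. Assume this event. Note that $\tau\ge K\ge3/\eta$.

Let $X_j(x)$ be the current number of live records at $x$ in level $j$. Define
$$\Psi_j=\sum_x\Big(h_j(x)+X_j(x)\ln\frac N{h_j(x)}\Big)\ge0 .$$
Initially $\Psi_j=1$. A record entering the level raises $\Psi_j$ by at most $\ln(nN)$, and a record leaving it does not raise $\Psi_j$.

Consider a firing in level $j$, with $a=\langle q,X_j\rangle$ and $b=\langle q,h_j\rangle$.

- **Upper test.** Here $b<(a-\tau)/(1+\eta)\le(1-2\eta/3)a-2\tau/3$. Clipping at $N$ only lowers $\Psi_j$, because $X_j(x)\le N$. Using $\ln(1+z)\ge z-z^2/2$, the update changes $\Psi_j$ by at most
$$\tfrac\eta2\big(b-(1-\eta/4)a\big)\le-\eta^2a/5-1 .$$

- **Lower test.** Here $b>(1+\eta)a+\tau$. Clipping at $1/n$ adds at most $\eta/2$ in total. Using $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, the update changes $\Psi_j$ by at most
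$$\tfrac\eta2\big(-b+(1+\eta/2)a+1\big)\le-\eta^2a/5-1 .$$

Let $N_j$ be the number of records that ever enter level $j$ while alive. Summing over the firings in that level,
$$\sum(\eta^2a/5+1)\le1+N_j\ln(nN).\tag{9}$$
Each record that enters level $j+1$ alive contributed at least $K$ to $\sum a$. If $N_j\ge1$, then (9) gives $KN_{j+1}\le5LN_j/\eta^2$, that is, $N_{j+1}\le N_j/2$. This also holds trivially if $N_j=0$.

Consequently no live record reaches level $J+1$. By (9), the total number of firings is at most $J+2N\ln(nN)\le2NL$, so the algorithm never stops testing.

When a query is answered, every level satisfies $|a-b|\le\eta b+3\tau$. Summing over the levels gives $|\Sigma-\hat q|\le\eta\hat q+3J\tau$, and so $|\Sigma-\hat q|\le2\eta\Sigma+6J\tau$. Substituting the parameters gives the stated bound. ∎

### A.5 Proof of Theorem 4.2

**Privacy.** The scales use independent randomness, and each query is chosen from earlier releases. So the probability of a transcript is the product of the likelihoods for the scales, times a factor that does not depend on the history. We bound each likelihood separately.

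At scale $I$, the logarithm of the likelihood ratio for individual $v$ and interval $(s,u]$ is at most
$$\frac{\lambda}{2B}\sum_{s<t\le u}\|\sigma_v(t)-\sigma'_v(t)\|.$$
This follows from the triangle inequality, applied to the weight and to the normalizing constant. Each round lies in at most $B$ dyadic intervals. Scale $I$ therefore contributes at most $\lambda d(P,P')/2$.

Now fix $j<I$. For each individual and round, the algorithm makes an independent *decision*: it keeps the proxy, or it refreshes it to a point of $U_\bot$. For a move from $x$ to $y$, the decision has law
$$\nu=(1-\vartheta)\,\delta_{\rm keep}+\vartheta\mu_y,\qquad\vartheta=\min\{1,\rho(x,y)/b_j\},\qquad\mu_y(z)\propto e^{-\rho(y,z)/b_j}.$$
Let $\nu'$ be the law for a move from $x'$ to $y'$. The total variation distance satisfies
$$TV(\nu,\nu')\le\max\{\vartheta,\vartheta'\}\le\big(\rho(x,y)+\rho(x',y')\big)/b_j .$$
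Since $\mu_{y'}\ge e^{-2\rho(y,y')/b_j}\mu_y$, it also satisfies
$$TV(\nu,\nu')\le|\vartheta-\vartheta'|+TV(\mu_y,\mu_{y'})\le3\big(\rho(x,x')+\rho(y,y')\big)/b_j .$$
By (1), $TV(\nu,\nu')\le3\|\sigma-\sigma'\|/b_j$, where $\sigma$ and $\sigma'$ are the two moves.

Fix all decisions but one. Changing that decision from "keep" to a refresh removes at most one record and adds at most two. Changing the refreshed point removes at most one record and adds at most one. By Lemma 4.1, the likelihood $\Gamma$ of the transcript of copy $j$, as a function of this decision, satisfies $\max\Gamma\le e^{3\epsilon_j}\min\Gamma$. As in privacy amplification by subsampling (Balle et al., 2018),
$$\mathbb E_\nu\Gamma\le\mathbb E_{\nu'}\Gamma+TV(\nu,\nu')(\max\Gamma-\min\Gamma)\le\big(1+6\epsilon_j\,TV(\nu,\nu')\big)\,\mathbb E_{\nu'}\Gamma .$$
Here we used $e^{3\epsilon_j}-1\le6\epsilon_j$, which holds since $\epsilon_j\le1/3$.

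Average over the other decisions, and change the laws from those of $P$ to those of $P'$ one at a time. Every sequence of decisions defines a set of records, so the intermediate laws need not come from a history. Scale $j$ contributes at most
$$18\epsilon_j\,d(P,P')/b_j\le\lambda d(P,P')/(2I).$$
The contributions of all scales add up to at most $\lambda d(P,P')$.

**The proxies stay close.** We show that, with probability at least $1-\beta/2$, every scale-$j$ proxy is always within $\eta r_j$ of its individual.

At scale $I$, a released move has error above $4B\ell/\lambda$ with probability at most $(n+1)^2e^{-\ell}$. There are at most $2mT$ releases. If none has such an error, each dyadic sum is within $4B^2\ell/\lambda$ of $e_{p_v(t)}-e_\bot$. The proxy is then within $8B^2\ell/\lambda\le\eta r_I$ of $p_v(t)$.

At a scale $j<I$, a refresh lands farther than $b_j\ell$ from the individual with probability at most $ne^{-\ell}$. Fix an individual and a round $t$. Take the shortest interval $(s,t]$ during which the individual travels more than $b_j\ell$, if there is one. It contains no refresh with probability at most $e^{-\ell}$. Outside these events, the individual has traveled at most $b_j\ell$ since the last refresh, or since round 0 if there was none. The proxy is then within $2b_j\ell=\eta r_j$.

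The total failure probability is at most $mT\big(2(n+1)^2+I(n+1)\big)e^{-\ell}\le\beta/2$, for $C_0$ large enough. Each copy of Algorithm 3 receives at most $mT$ records. So, except with a further probability $\beta/2$, all copies meet the accuracy bound of Lemma 4.1.

**Error of an answer.** Consider an individual at $x\in U_\bot$ with proxies $x_0,\dots,x_I$. The layers are 1-Lipschitz, so $|q_j(x_j)-q_j(x)|\le\eta r_j$. If $r_j>2q(x)$, both values are zero. Also $\sum_jq_j(x)=(q(x)-r_0)_+$. Hence
$$\Big|\sum_jq_j(x_j)-q(x)\Big|\le r_0+\eta\sum_{j:\,r_j\le2q(x)}r_j\le r_0+4\eta q(x).$$
Let $\Sigma$ be the sum of $\sum_jq_j(x_j)$ over all individuals. Since $mr_0=1/\lambda$,
$$|\Sigma-\langle q,D_t\rangle|\le4\eta\langle q,D_t\rangle+1/\lambda .$$
By Lemma 4.1, the answer differs from $\Sigma$ by at most $2\eta\Sigma+O(\ell^4/\eta^2)\sum_{j<I}r_j/\epsilon_j$. Finally,
$$\sum_{j<I}\frac{r_j}{\epsilon_j}\le3r_I+\frac{72I^2\ell}{\eta\lambda}=O\Big(\frac{\ell^3}{\eta\lambda}\Big).$$
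The total error is at most $10\eta\langle q,D_t\rangle+O(\ell^7/(\eta^3\lambda))$. ∎

### A.6 Proof of Theorem 5.1

Let $z=T\ln(n/k)/(8\epsilon)$, so that $z>1$. Let $g$ be the largest integer strictly below $z$. Then $g\ge z/2$ and $kg\le m$. Suppose that $\xi<gk\Delta/2$.

For a sequence $\mathbf S=(S_1,\dots,S_T)$ of $k$-subsets of $U$, form a history with $k$ groups of $g$ individuals. In round $t$, the groups occupy the points of $S_t$, and all other individuals are absent. Every trajectory has length at most $\Lambda$, and the optimum is zero in every round. So, with probability at least $1/2$, the output satisfies $|F_t\cap S_t|>k/2$ for all $t$. By group privacy, this event has probability at least $\frac12e^{-\epsilon kg}$ on the empty history.

For a fixed output and a uniformly random $\mathbf S$, the event has probability at most
$$\big(2^k(k/n)^{k/2}\big)^T\le(k/n)^{kT/4}.$$
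Therefore $\epsilon kg+\ln2\ge\frac14kT\ln(n/k)$. Since $n\ge256k$, we have $\ln2\le\frac18kT\ln(n/k)$. This gives $g\ge z$, a contradiction. Hence $\xi\ge gk\Delta/2\ge zk\Delta/4$, which is the stated bound. ∎

## Appendix B. Extension to $k$-Means

For $k$-means, the cost is $\sum_xD(x)\rho(x,F)^2$. We use the rounding algorithm of Byrka et al. (2026, Sections 4–6). For every small constant $\eta'$, it opens $k+O(1)$ centers with probability $1-O(\eta')$, at expected cost at most $5+O(\eta')$ times the LP value. By Markov's inequality, 5 is a rounding factor for $k$-means.

**Theorem B.1.** *Theorem 4.3 holds for $k$-means with ratio $5+\eta$ and additive error $O(k\Delta\lambda^{-1}\log^7(nmT/\beta))$.*

*Proof.* Section 4 is unchanged. In Sections 2.3, 3.1 and 3.2, replace $\rho(x,i)$ by $\rho(x,i)^2$ and the range $[0,\Delta]$ by $[0,\Delta^2]$. Lipschitz constants still refer to $\rho$. The remaining changes are as follows.

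1. Each function $\rho(\cdot,i)^2$ is $2\Delta$-Lipschitz, and hence so are $R_u$, $R^+$ and $\rho_y$. The proof of Lemma 3.2 gives $2\Delta$-Lipschitz prices, so the $q_{ij}$ are $4\Delta$-Lipschitz.

2. In the proof of (6), apply the triangle inequality to the radii $\sqrt r$ and $\sqrt r/3$. This gives $\mathrm{out}(r)\le1-y(x,r/9)$ for $9\rho(x,O)^2\le r<a(x)$. So (6) holds with right side $9\rho(x,O)^2+9\rho_y(x)$. The rest of Appendix A.2 applies for $\eta\le1/900$.

3. In Algorithm 2, keep $L_i$, $\theta_i$ and the condition $\rho(i,f)\le\eta L_i$ unsquared. Query $\rho(\cdot,F)^2$ and the functions $\theta_i\,\rho(\cdot,V\cup\{f\})^2$, which are $(5L_i/2)$-Lipschitz.

4. Deleting an unpinned center now costs each point assigned to it at most $8\eta^{-2}(\rho(x,S')^2+\rho(x,O)^2)$. We therefore take $b=\lceil8c/\eta^3\rceil$. In Case 2 of Appendix A.3, the factor $1+24\eta$ is squared.

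All functions queried are $4\Delta$-Lipschitz, with values in $[0,\Delta^2]$. Dividing them by $4\Delta$ makes them valid queries, and multiplies the additive error by $O(\Delta)$. ∎
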